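# Teaching a Markov Agent More Than Reward Can Express

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward with its own finite memory can express sets of acceptable policies that no Markov reward can. Abel et al. [1] observed that Q-learning may find each acceptable policy even when this memory is hidden from it, and asked when such learning is possible. We say that a reward *teaches* a task if tabular Q-learning settles on an acceptable policy almost surely, and on each one with positive probability. We prove that in every communicating environment with enough actions, a single automaton of polynomial size teaches every task that leaves one state unconstrained. Only the reward values depend on the task. In contrast, expressing a typical such task takes exponentially many reward-states, and so does teaching when no state is left free. The rewards can be computed in polynomial time from one acceptable policy and any program that recognizes the unacceptable ones. The agent's own Q-table runs this program. It follows that no algorithm can decide whether learning succeeds.

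**Keywords:** Reward, Expressivity, Reward Machines, Partial Observability, Q-Learning.

# 1 Introduction

Some sets of acceptable policies (SOAPs) are captured by no Markov reward [2]. Abel et al. [1] respond by giving the reward a finite memory, in a *reward bundle* similar to a reward machine [11]. When this memory is hidden from the agent, they call the problem a *Split-POMDP*. Their theory concerns values: the acceptable policies should be the best ones. Their experiments test whether a Q-learner that sees only environment-state ends at an acceptable policy, and whether every acceptable policy turns up. They leave open when this happens.

We take their experimental criterion as a definition, and call it teaching. Both of its parts matter. A Markov reward can easily steer the agent to one acceptable policy, but this replaces the designer's task with a narrower one. Teaching requires the possible outcomes of learning to be exactly the acceptable policies.

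**Results Overview.** Consider a communicating environment with $n$ states and $k$ actions, where $k$ exceeds an absolute constant. Theorem 1 shows that $3nk^3$ reward-states suffice to teach every SOAP that ignores the action at one state. (The task in the experiments of [1] also ignores one state.) The learner is ordinary $\epsilon$-greedy Q-learning with decaying step sizes, on a single trajectory, from any initial table. The bundle uses the Q-values of the ignored state as working memory. Proposition 1 shows that exponentially many reward-states are needed without such a state, or if the task must be expressed by values. Corollary 1 shows that the conditions for successful learning in a Split-POMDP cannot be checked by any algorithm.

**Earlier Work.** Later studies of expressivity [5, 16] concern the preferences that rewards represent, and not the outcomes of learning. Work on policy teaching forces a single target policy [18], or makes all optimal policies admissible [4], without preserving every acceptable outcome. Singh et al. [15] identify the limit of memoryless Q-learning under a fixed behavior policy. Gopalan and Thoppe [10] describe $\epsilon$-greedy dynamics by differential inclusions, and Eberhard et al. [7] give a sufficient condition for a modified learner to succeed. Universal computation is known for replicator dynamics [3] and fluid Skorokhod problems [8]. Those simulations are noiseless and begin at a prescribed point, whereas we must handle sampling noise and arbitrary starts.

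Our construction borrows piecewise affine simulation of machines [12], alternation between two registers [6], a switching oscillator [9], and the unbiased estimator of randomized response [17]. Our use of the learner's noise is in the spirit of Pemantle [14].

## 1.1 Preliminaries: Bundles, Learners, and Teaching

Fix a finite Controlled Markov Process (CMP) $E=(\mathcal S,\mathcal A,p,\gamma,s^{(0)})$ with $n\ge2$ states, $k$ actions, and $\gamma\in[0,1)$. It is *communicating* if every state can be reached from every other by suitable actions.

**Definition 1** ([1]). A *reward bundle* consists of a finite set $\mathcal S_r$ of reward-states, a reward start-state, dynamics $f:\mathcal S_r\times\mathcal S\times\mathcal A\to\mathcal S_r$, and a reward function $r:\mathcal S_r\times\mathcal S\times\mathcal A\to\mathbb R$.

**Definition 2.** Fix $\epsilon\in(0,1)$ and put $\beta=\epsilon/k$. Let $\mu_i$ give probability $1-\epsilon+\beta$ to action $i$ and $\beta$ to each other action. The *learner* keeps a table $Q_t$ on $\mathcal S\times\mathcal A$, with maxima $V_t(s)$ and greedy actions $G_t(s)$. In state $S_t$ it draws $A_t\sim\mu_{G_t(S_t)}$, receives $R_t$, and updates one entry:

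$$Q_{t+1}(S_t,A_t)=(1-\alpha_t)Q_t(S_t,A_t)+\alpha_t\big(R_t+\gamma V_t(S_{t+1})\big).$$

The *schedule* is $\alpha_t=\alpha^\circ(t+t^\circ)^{-\omega}\le1$, with $\alpha^\circ,t^\circ>0$ and $0<\omega<1$.

A SOAP on a set of *task states* $\mathcal T\subseteq\mathcal S$ is a non-empty set $\Pi_G\subseteq\mathcal A^{\mathcal T}$. A deterministic policy is acceptable if its restriction to $\mathcal T$ lies in $\Pi_G$. A bundle *expresses* $\Pi_G$ if acceptable policies have higher start-state value than all other deterministic policies.

**Definition 3.** The learner *settles on* $\pi\in\mathcal A^{\mathcal T}$ if

$$\liminf_{t\to\infty}\big(Q_t(s,\pi(s))-Q_t(s,j)\big)>0\qquad\text{for all }s\in\mathcal T,\ j\ne\pi(s).$$

A bundle *teaches* $\Pi_G$ if, for every start-state, initial table, schedule, and tie-breaking rule, the learner almost surely settles on a member of $\Pi_G$, and settles on each member with positive probability.

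# 2 Results

The number $k_0$ below is an absolute constant, defined in Section 2.2.

**Assumption 1.** The CMP is communicating, $k\ge k_0$, and $\mathcal T=\mathcal S\setminus\{\diamond\}$ for some *free state* $\diamond$.

**Theorem 1.** *Under Assumption 1, every SOAP $\Pi_G$ is taught by a bundle with at most $3nk^3$ reward-states. The reward-states and their dynamics depend only on $\mathcal S$, $\mathcal A$, and $\diamond$.*

*For rational $p,\gamma,\epsilon$, the reward function can be computed in polynomial time from $E$, $\epsilon$, one policy $\pi_0\in\Pi_G$, and any program $M$ that halts on $\pi$ exactly when $\pi\notin\Pi_G$.*

Such a program always exists, by table lookup. At task states, our bundle reinforces whichever policy is currently greedy. At $\diamond$, it makes the Q-values run $M$ on that policy, with restarts triggered by the learner's own noise. If $M$ halts, an alarm sends the learner to $\pi_0$. Sections 2.1 and 2.2 give the construction, and Sections 2.3 and 2.4 analyze it.

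## 2.1 A Computer That Tolerates Restarts

**The machine.** We use a counter machine with counters starting at zero and a binary input read from left to right. Its halting state repeats forever. Counter machines simulate Turing machines [13]. We may therefore fix one that reads exactly the string $0^m1\langle M\rangle\langle\pi\rangle$, for any $m$, and then halts if and only if $M$ halts on $\pi$. Here $\langle M\rangle$ is self-delimiting and includes $n$ and $k$, and $\langle\pi\rangle$ has one fixed-width block for each task state.

We slow the machine so that after $l$ steps no counter exceeds $1+l^{1/4}$. To do so, follow its $j$th original instruction by four nested loops of length $j$ on extra counters.

Code a string $d_1\dots d_\ell$ by $3\sum_id_i4^{-i}$, and let $x\in[0,1]$ code the input. Code a configuration by a vector $y$ that lists the indicator of the control state, $2^{-N}$ for each counter value $N$, and the code of the unread input. The initial vector $y^{\rm in}$ is affine in $x$.

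A vector is *close* to a configuration if its counter coordinates have relative error at most $1/8$ and its other coordinates have absolute error at most $1/8$. Close vectors lie in finitely many boxes $X$, one for each control state, pattern of zero counters, and next bit. These boxes are at $\ell_\infty$-distance at least $1/4$ from one another.

On each box, a machine step is an affine map $\psi^X$ with coordinates in $[-2,2]$. It sets the control coordinates exactly, and it may halve or double a counter coordinate, or multiply the input coordinate by $4$ and subtract $3d_1$. With operations taken coordinatewise, the map

$$g(y)=\max\Big(-2,\ \max_X\big(\min(2,\psi^X(y))-16\operatorname{dist}_\infty(y,X)\big)\Big)$$

agrees with $\psi^X$ on each $X$.

**Restarts.** A *record* is $Y=(y,v,a,c)$, with a validity $v$, a flag $a$, and a coin $c$. Write $[\cdot]$ for clipping to $[0,1]$. Define $\Gamma(Y)=(\Gamma_y,\Gamma_v,\Gamma_a)$ by

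$$\begin{aligned}
\Gamma_y&=\max\big(y^{\rm in}-3[2-c],\ \min(g(y),\,y^{\rm in}+3[2-c])\big),\\
\Gamma_v&=\max\big([c-2],\ \min([3v-1],[1-c])\big),\\
\Gamma_a&=\min\big([3v-1],\ [3y_{\rm halt}-1]\big).
\end{aligned}$$

A coin $c\le1$ advances the machine, and $c\ge2$ restarts it. An intermediate coin may corrupt $y$, but it also sets the validity to zero. By distributivity, each coordinate of $\Gamma$ is a maximum of minima of affine functions of $(Y,x)$. Each lies in $[-2,2]$.

An *orbit with errors* $e_i\le1/8$ is a sequence of records, with arbitrary coins, such that $\|(y,v,a)_{i+1}-\Gamma(Y_i)\|_\infty\le e_i$. An *attempt* is a stretch $j,\dots,j+N$ with $c_j>2$ and $c_{j+1},\dots,c_{j+N}<1$. For input length $\ell$, it is *accurate* if

$$4^\ell\sum_{l=0}^Ne_{j+l}\,2^{1+l^{1/4}}\le\tfrac18.\tag{1}$$

**Lemma 1.** *(a) Suppose the machine halts in $T$ steps. If $c_0\ge3$, $c_1,\dots,c_{T+2}\le0$, and this attempt is accurate, then $a_{T+2},a_{T+3}\ge7/8$.*

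*(b) Suppose it never halts. If $v_0=0$ and all attempts are accurate, then $\Gamma_a(Y_i)=0$ for all $i$.*

**Proof of Lemma 1.** In an accurate attempt, $y_{j+l+1}$ is close to the configuration after $l$ steps. Indeed, by induction, control errors do not accumulate, a counter's relative error grows by at most $e_{j+l}2^{1+l^{1/4}}$ at step $l$, and input errors are multiplied by $4$ at most $\ell$ times. In (a) the validity stays at least $7/8$ after the restart, and the claim follows.

For (b), we may assume $v_i>1/3$. Then $\Gamma_v(Y_{i-1})>0$, so either $c_{i-1}>2$, or $c_{i-1}<1$ and $v_{i-1}>1/3$. Going backwards, we find an attempt ending at $i-1$. Hence the halting coordinate of $y_i$ is at most $1/8$. $\square$

**The switched system.** Its state is $\xi=(q_1,q_2,b^+,b^-)$, where $(q_1,q_2)$ is a clock and each *bank* $b^\pm$ is a record. Put $\lambda^\pm=(1\pm2q_1)/3$. We use the following finite list $\mathcal H$ of *tests*.

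- *Clock tests:* $q_1$ and $q_2$.
- *Coin test:* the zero function.
- *Copy tests:* $9\lambda^\pm\psi(b^\pm/\lambda^\pm,x)-b^\mp_l$, for each affine function $\psi$ in each coordinate $\Gamma_l$.
- *Flag tests:* $b^\pm_a-1/4$.
- *Center tests:* the four functions $1/2\pm q_1\pm q_2$.

Each test is affine in $\xi$ for fixed $x$, and affine in $x$ for fixed $\xi$.

A *reading* is a vector $\sigma\in\{\pm1\}^{\mathcal H}$, with coin bit $\sigma_0$ and clock bits $\sigma_1,\sigma_2$. It is an *alarm* if a flag bit is $+1$ or all four center bits are $+1$. Its *target* $F(\sigma)$ has clock part $(\sigma_1/2-\sigma_2,\ \sigma_1+\sigma_2/2)$. If $\sigma_1=\sigma_2=\pm1$, the target of $b^\mp_c$ is $30\sigma_0$, and the target of $b^\mp_l$ is $30$ times the max-min formula for $\Gamma_l$ applied to the corresponding copy bits. All other bank targets are zero.

A *run with accuracy* $\eta(\cdot)$ is a path in the convex hull of the targets that satisfies

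$$\frac{d\xi}{d\theta}=F(\sigma(\theta))-\xi,\qquad \sigma_h(\theta)\,h(\xi(\theta))\ge-\eta(\theta)\quad(h\in\mathcal H).$$

We require $\eta$ to be sufficiently small and nonincreasing, with $\eta(\theta')\le2e^{(\theta-\theta')/2}\eta(\theta)$ for $\theta'\le\theta$. Put $\rho=|q_1|+|q_2|$. The *ticks* $\theta_i$ are the zeros of $q_2$. At a tick, let $Y_i$ be the bank whose superscript is the sign of $q_1$.

**Lemma 2.** *If $\rho(0)\ge1/4$, then $|\rho(\theta)-1|\le e^{-\theta}|\rho(0)-1|+O(\eta(\theta))$. If $|\rho-1|=O(\eta)$ throughout a run, then:*

*(a) Zeros of $q_2$ and $q_1$ alternate at spacing $\log3+O(\eta)$, and the $Y_i$ form an orbit with errors $O(\eta(\theta_i))$.*

*(b) If $\sigma_0=+1$ from $\theta_i$ to the next zero of $q_1$, then $c_{i+1}\ge3$. If $\sigma_0=-1$ there, then $c_{i+1}\le0$.*

*(c) If $a_i,a_{i+1}\ge7/8$, every reading in $[\theta_i,\theta_{i+1}]$ is an alarm. If the run starts at a tick with both banks zero, and $\Gamma_a(Y_i)=0$ for all $i$, no reading is an alarm.*

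**Proof of Lemma 2.** When both clock bits are correct, $\rho'=1-\rho$. Suppose $\rho\ge1/8$. In the strip $|q_1|\le1/32$, the bit $\sigma_2$ is correct, so $q_1$ moves in one direction at speed at least $1/4$ whatever $\sigma_1$ is. The same holds for $q_2$. Speeds are bounded, so clock bits are wrong for time $O(\eta)$ in each unit interval. Variation of constants gives the first claim, which in turn keeps $\rho$ above $1/8$.

By symmetry, consider a tick with $q_1>0$, and measure $\theta$ from it. Until $q_1$ vanishes, $\lambda^+=e^{-\theta}+O(\eta)$. This quarter-turn therefore takes time $\log3+O(\eta)$, and likewise the next. Except within $O(\eta)$ of their endpoints, $b^-$ is written in the first quarter and both banks decay in the second.

Thus $b^+=e^{-\theta}Y_i+O(\eta)$. Put $\Delta=b^-_l-9e^{-\theta}\Gamma_l(Y_i)$. Since $\Gamma$ is Lipschitz, the max-min of the copy tests is $-\Delta+O(\eta)$ in the first quarter. So, during writing,

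$$\Delta'=-30\operatorname{sgn}\Delta-\Delta$$

whenever $|\Delta|$ exceeds a constant multiple of $\eta$. Initially $|\Delta|\le48$, and $\log(78/30)<\log3$. Hence $b^-_l=3\Gamma_l(Y_i)+O(\eta)$ after the first quarter. The second quarter divides it by three, proving (a).

With target $30$, the coin reaches at least $30-60/3=10$, up to $O(\eta)$, and is then divided by three. This and its mirror image prove (b).

For the first part of (c), $b^+_a\ge7/24-O(\eta)$ in the first quarter and $b^-_a\ge7/8-O(\eta)$ in the second. For the second part, each flag either decays or tracks zero, so both stay $O(\eta(0))$. Also $\rho$ is near $1$, so some center bit is $-1$. $\square$

## 2.2 The Reward Bundle

Let $k_0=2^{|\mathcal H|}+3$. At $\diamond$, name three actions $\uparrow$, $\dagger$, and $*$. Label the set $\Sigma$ of remaining actions by readings, using every reading at least once. Put $\pi_0(\diamond)=*$, and call $\pi_0(s)$ the *default* at $s$.

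Let $\delta>0$ be small; we fix it in Section 2.3. When $i$ is greedy at $\diamond$, we intend to pay action $j$ there the following amount $P^x(i,j)$.

| | $j=\sigma'\in\Sigma$ | $j={\uparrow}$ | $j=\dagger$ | $j=*$ |
|---|---|---|---|---|
| $i=\sigma\in\Sigma$ | $\sum_h\sigma'_h\,h(F(\sigma))-B$ | $0$ | $-1$ | $\delta$ if $\sigma$ is an alarm, else $-\delta$ |
| $i={\uparrow}$ | $1$ | $0$ | $-1$ | $0$ |
| $i=\dagger$ | $\sigma'_0$ | $0$ | $-1$ | $0$ |
| $i=*$ | $-3B$ | $-3B$ | $-3B$ | $0$ |

The absolute integer $B$ puts the top left entry in $[-2B,-1]$ for all $x\in[0,1]$. The first row drives the switched system and pushes the values of $\Sigma$ down. The second pushes them back up, which keeps their maximum near zero. Write $P^x=P^0+xP'$, where $P'$ is supported on $\Sigma\times\Sigma$.

At a task state $s$, put $P_s(i,i)=0$. For $j\ne i$, put $P_s(i,j)=-\delta$ if $j$ is the default, and $-1$ otherwise. The input code has the form $x(\pi)=\sum_{s\in\mathcal T}x_s(\pi(s))$ with $0\le x_s\le4^{-m}$.

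The bundle sees only sampled actions. For a function $\psi$ on $\mathcal A$, let

$$\hat\psi(j)=\frac{\psi(j)-\beta\sum_i\psi(i)}{1-\epsilon}.$$

Then $\hat\psi$ has mean $\psi(i)$ under $\mu_i$, and $\hat\psi(i)\ge\psi(i)$ if $i$ maximizes $\psi$. Hats on matrices act on the first argument.

- *Reward-state dynamics.* The bundle works in *rounds*. It first waits for a visit to $\diamond$ and records the action $A^\diamond$. Then it takes each $s\in\mathcal T$ in turn. It waits for a visit to $s$ and records the action $A^s$, and then waits for each of the $2k$ pairs $(s,j)$ and $(\diamond,j)$ to be played, in a fixed order. The recording steps are called *probes*.
- *Reward-state space.* The bundle stores its place in the round, $A^\diamond$, and the current $A^s$. This takes at most $3nk^3$ states. It starts at the beginning of a round.
- *Reward function.* In the turn of $s$, an awaited pair receives
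$$\begin{aligned}(s,j):&\quad \hat P_s(A^s,j)-\hat{\mathbb I}_*(A^\diamond)\,\mathbb I\{j\ne\pi_0(s)\},\\ (\diamond,j):&\quad \hat P^0(A^\diamond,j)/(n-1)+\hat x_s(A^s)\,\hat P'(A^\diamond,j).\end{aligned}$$
Here $\mathbb I_*$ is the indicator of action $*$. All other rewards are zero.

We call $\hat x_s\hat P'$ the *product terms*. Choose the padding $m$ so that, for each pair, their absolute values total at most $\delta$ per round.

## 2.3 The Learner Always Settles

Rewards are bounded, so the table stays bounded. Unnumbered constants $C$, and those in $O(\cdot)$, may depend on the CMP, bundle, initial table, and schedule, but not on time.

**Bookkeeping.** Call a sequence *noise* if its sum over each interval $[t,t')$ is $\sum_{u=t}^{t'-1}\alpha_um_u+O(\alpha_t)$, where the $m_u$ are bounded martingale differences. Replacing a bounded term in an update by its conditional mean creates only noise. So does moving a payment to another step of its round, by summation by parts.

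We may therefore *book* each term of a payment at the probe on which it depends, with the hat removed and the greedy action in place of the recorded one. Product terms are booked as paid. Let $\bar r_t(s,j)$ be the amount booked at time $t$, and let $\nu_t(s,j)$ be the conditional probability of playing $(s,j)$. With $pV(s,j)=\sum_{s'}p(s'\mid s,j)V(s')$, each entry obeys

$$Q_{t+1}=Q_t+\alpha_t\big(\bar r_t+\nu_t(\gamma\,pV_t-Q_t)\big)+\text{noise}.\tag{2}$$

The learner *holds* $\pi$ at time $t$ if $G_t=\pi$ on $\mathcal T$ and $G_t(\diamond)\in\Sigma\cup\{\uparrow\}$. While it holds $\pi$, we can also book the product terms at the $\diamond$-probe. To do so, replace $\hat x_s$ by its mean $x_s(\pi(s))$, move the term, and replace $\hat P'$ by its mean. The whole booking for $(\diamond,j)$ is then $P^{x(\pi)}(G_t(\diamond),j)$.

Let $p_{\min}$ be the least positive transition probability, and put $L=3n^2k(\beta p_{\min}/2)^{-n}$. A round has at most $3nk$ waits, each of which can be ended within $n$ steps. If all actions have probability at least $\beta/2$, the conditional expected time $H_t$ to the next $\diamond$-probe is thus at most $L$. Let $I_t$ indicate a $\diamond$-probe, at which $H_t=0$. Then $(L+1)I_t\ge1+\mathbb E_tH_{t+1}-H_t$, so

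$$\alpha_tI_t\ge\alpha_t/(2L)+\text{noise}.\tag{3}$$

**Calm intervals.** Measure *length* by $\tau_t=\sum_{u<t}\alpha_u$, and let $\kappa>0$ be a small constant. An *envelope* is a positive nonincreasing sequence with $\eta_u\le e^{\kappa(\tau_t-\tau_u)}\eta_t$ for $u\le t$. An interval is *$\eta$-calm* if, for each subinterval $[t,t')$ of length at most $2$, both $\alpha_t$ and the martingale sums above are at most $\kappa\min(\eta_t,1)$ in absolute value. By Azuma's inequality and Borel–Cantelli, for each constant $\eta$, almost surely some interval $[t,\infty)$ is $\eta$-calm.

Fix a pair and a calm interval, and put $K_{u,t}=\prod_{u\le u'<t}(1-\alpha_{u'}\nu_{u'})$. Every round visits every state, so (3) gives

$$e^{-2(\tau_t-\tau_u)}\le K_{u,t}\le C_1e^{-(\tau_t-\tau_u)/C_1},$$

where $C_1\ge1$ is polynomial in $L$ and $1/\beta$. Unroll (2) from any time $t_1$, and sum the noise by parts on pieces of length at most $2$. We obtain

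$$Q_t=\Big\{K_{t_1,t}Q_{t_1}+\sum_{u=t_1}^{t-1}K_{u+1,t}\alpha_u\nu_u\,\gamma\,pV_u\Big\}+\sum_{u=t_1}^{t-1}K_{u+1,t}\alpha_u\bar r_u+O(\kappa\eta_t).\tag{4}$$

The term in braces is a weighted average. Its weights decay exponentially in the lag, so the same average of $\eta_u$ is at most $(1+O(\kappa))\eta_t$. The implied constants do not depend on $\kappa$. After enlarging $C_1$, we also have two facts.

- Bookings bounded by $\delta$ contribute at most $C_1\delta$.
- Nonpositive bookings that total at most $-\delta'$ per round contribute at most $-\delta'/C_1$, once $\tau_t-\tau_{t_1}\ge2$.

Put $C_2=3C_1/(1-\gamma)$ and $\delta=1/\lceil30LC_1C_2\rceil$. This completes the bundle.

We first record a version of the result of Singh et al. [15].

**Lemma 3.** *Suppose actions are instead chosen by a finite-state randomized controller, and the joint chain enters a recurrent class in which every pair has positive frequency. Then $Q_t$ converges almost surely to the optimal table $\tilde Q$ for the Markov reward $\tilde r$, where $\tilde r(s,j)$ is the stationary mean reward of $(s,j)$.*

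**Proof of Lemma 3.** By Poisson's equation, $\alpha_t$ times a centered function of a finite irreducible chain is noise. Let $\nu_t$ now be the indicator of playing the pair. Apply this fact to $\nu_t(R_t-\tilde r)$ and to $\nu_t$ minus its stationary mean. Then (4) holds for $Q_t-\tilde Q$ and $V_t-\tilde V$, with no bookings and arbitrarily small $\eta$. Hence $\limsup\|Q_t-\tilde Q\|_\infty$ is at most $\gamma$ times itself. $\square$

**Lemma 4.** *Almost surely, either $G_t=\pi_0$ at all late times, or the learner holds some fixed $\pi$ at all late times. It settles on $\pi_0$ in the first case and on $\pi$ in the second.*

**Proof of Lemma 4.**

*Step 1: values become small.* Let $\bar v=\limsup\|V_t\|_\infty$, and use (4) with arbitrarily small constant $\eta$. Pairs outside $\{\diamond\}\times\Sigma$ have bookings at most $\delta$, so their upper limits are at most $\gamma\bar v+C_1\delta$.

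For $\sigma\in\Sigma$, start (4) just after the most recent time at which $G_t(\diamond)\notin\Sigma$, if there is one. At that time $\sigma$ was no higher than one of the preceding pairs, and its later bookings are at most $\delta$. Its upper limit is thus at most $\gamma\bar v+2C_1\delta$.

Defaults have bookings at least $-\delta$, so their lower limits are at least $-\gamma\bar v-C_1\delta$. Therefore $\bar v<C_2\delta$.

*Step 2: ties break.* Fix $s$ and $i$, with $i=*$ if $s=\diamond$. A *rival* is a non-default action $j\ne i$, and its *gap* is $\Delta_t=Q_t(s,i)-Q_t(s,j)$.

Suppose that on $[t,t')$ the action $i$ is greedy, $\|V\|_\infty\le C_2\delta$, and $\Delta\le\delta$. The product terms and the $\nu$-terms of (2) cost the gap at most $(4C_2+2)\delta\le1/(5L)$ per unit length. The other bookings favor $i$ by at least $1$ per round. By (3),

$$\Delta_{t'}-\Delta_t\ge\sum_{u=t}^{t'-1}\alpha_u\Big(\frac1{4L}+m_u\Big)-C\alpha_t\tag{5}$$

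for a fixed bounded martingale difference sequence $m_u$.

Let $\mathcal B_N$ be the event that at least one of the following happens from time $N$ on:

- $\|V\|_\infty$ exceeds $C_2\delta$.
- The right side of (5) is below $-\delta/4$ for some interval and rival.
- The default differs from $i$ and is greedy at $s$.

Almost surely the first two do not happen for large $N$.

Suppose $i$ is greedy at a late time $t\ge N$, with $\|V_t\|_\infty\le C_2\delta$. Fix $N'$. With probability bounded below, the agent finishes its round and plays $N'$ more, each within $L$ steps, with $A^s=i$ and $A^\diamond=*$. Apart from product terms, each such round pays $i$ at least $1$ more than any rival, because $i$ maximizes the intended difference. The other terms cost a gap of size at most $\delta$ no more than $(1/5+o(1))\alpha_t$ per round. At the end, time $t_1$, every gap is therefore at least $(N'/2-C)\alpha_t$.

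For a small constant $\lambda>0$, the process $\exp\big(-\lambda\alpha_t^{-1}\sum_{u=t_1}^{t'-1}\alpha_u(\frac1{4L}+m_u)\big)$ is a supermartingale. So with probability at least $1/2$, these sums stay above $-C\alpha_t$ for all rivals and all $t'$.

Take $N'$ large. Outside $\mathcal B_N$, no gap can then be the first to reach zero. To see this, apply (5) from $t_1$ if that gap never exceeded $\delta$, and otherwise from just after it last did.

Thus, at each late time when $i$ is greedy, the event "$\mathcal B_N$ occurs or $i$ is eventually always greedy" has conditional probability bounded below. By Lévy's zero-one law, it occurs almost surely if $i$ is greedy infinitely often. Let $N\to\infty$, first for the default and then for the other actions. We conclude that the greedy action at each task state is eventually constant, and that $*$ is eventually always greedy or never greedy.

*Step 3: conclusion.* The action $\dagger$ is booked at most $-1$ per round. Its upper limit is at most $\bar v-1/C_1<-\bar v$, so it stops being greedy. If $*$ is eventually always greedy, the same applies to all non-default actions at task states. This gives the two cases.

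In the first case, greedy pairs are booked zero. In the second, $(s,\pi(s))$ and $(\diamond,\uparrow)$ are booked zero, and $\Sigma$ has nonpositive bookings unless $\uparrow$ is greedy. In both, repeating Step 1 gives $\bar v\le\gamma\bar v$, so $\bar v=0$. The non-greedy pairs at task states are booked at most $-\delta$ per round, so their upper limits are at most $-\delta/C_1$. $\square$

## 2.4 The Q-Table Runs the Program

Fix $\pi$ and write $P=P^{x(\pi)}$. We also consider *tilted* laws. Under such a law, at a $\diamond$-probe with $G_t(\diamond)\in\Sigma$, the action is drawn from $(1-\chi_t)\mu_{G_t(\diamond)}+\chi_t\mu_\dagger$. Here $\chi_t$ is determined by the past and $|\chi_t|\le\beta/2$. At all other times, and under the true law, $\chi_t=0$.

Put $z_t=(1-\chi_t)\mathbb I_{G_t(\diamond)}+\chi_t\mathbb I_\dagger$, viewed as a row vector. While $\pi$ is held, (2)–(4) remain valid with booking $I_tz_tP$ at $\diamond$.

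Given nonnegative weights $w_{t_0}$ supported on $\Sigma$, define

$$w_{t+1}=(1-\beta_t)w_t+\alpha_tI_tz_t,\qquad\beta_t=\beta\alpha_t\,\mathbb I\{S_t=\diamond\},$$

$$W_t=\sum_{\sigma\in\Sigma}w_t(\sigma),\qquad\xi_t=\frac1{W_t}\sum_{\sigma\in\Sigma}w_t(\sigma)F(\sigma),\qquad\vartheta_t=\frac{w_t(\dagger)}{W_t}.$$

Let $\varphi_t$ be the share of $W_t$ that lies on alarms.

**Lemma 5.** *Let $\kappa$ be sufficiently small. Suppose $\pi$ is held on an $\eta$-calm interval starting at $t_0$, and that $\|Q_{t_0}(\diamond,\cdot)-w_{t_0}P\|_\infty$ and all $|Q_{t_0}(s,\pi(s))|$ are at most $\eta_{t_0}/2$. Then $\|V_t\|_\infty\le\eta_t$ throughout.*

*Once $\eta_t$ is small, and after length $2$ if $w_{t_0}=0$, there is a time change $\theta_t$ with $\Delta\tau/C-C\le\Delta\theta\le C\Delta\tau$ on every subinterval. Under it, $\xi_t$ interpolates to a run with accuracy $O(\eta)$ whose readings are greedy actions. Moreover,*

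$$\vartheta'=\frac{\chi}{1-\chi}-\vartheta,\qquad\varphi'=\mathbb I\{\text{alarm}\}-\varphi,\qquad Q_t(\diamond,*)=\delta W_t(2\varphi_t-1)+O(\eta_t),\tag{6}$$

*where $W_t\ge1/C$, and a greedy $\sigma\in\Sigma$ satisfies $\sigma_0\vartheta_t\ge-C\eta_t$. The constants do not depend on the envelope or the tilt.*

**Proof of Lemma 5.** Put $\gamma'=\max(\gamma,1/2)$, and assume $\|V_u\|_\infty\le\eta_u$ for $u<t$. The pairs $(s,\pi(s))$ and $(\diamond,\uparrow)$ are booked zero. By (4), their values have size at most $(\gamma'+O(\kappa))\eta_t$. For $\sigma\in\Sigma$, start (4) just after $\uparrow$ was last greedy, or at $t_0$ if it never was. Later bookings are nonpositive, so $Q_t(\diamond,\sigma)\le(\gamma'+O(\kappa))\eta_t$. Since $\pi$ is held, $\|V_t\|_\infty\le\eta_t$ follows by induction.

At $\diamond$, a non-greedy action $j\ne\dagger$ has $\alpha_t\nu_t=\beta_t$ exactly, and the greedy action has value $O(\eta_t)$. So for every $j\ne\dagger$, (2) reads

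$$Q_{t+1}(\diamond,j)=(1-\beta_t)Q_t(\diamond,j)+\alpha_tI_t(z_tP)(j)+\alpha_tO(\eta_t)+\text{noise}.$$

Unrolling as in (4) gives $Q_t(\diamond,j)=(w_tP)(j)+O(\eta_t)$. For $j=*$ this is the last formula in (6). For $\sigma\in\Sigma$, since the tests are affine,

$$Q_t(\diamond,\sigma)=W_t\Big(\sum_h\sigma_hh(\xi_t)+\sigma_0\vartheta_t-B\Big)+w_t(\uparrow)+O(\eta_t).\tag{7}$$

The recursion gives $W_t\le C$ and $|\vartheta_t|\le1$. From (3), or from nonzero initial weights, we have $W_t+w_t(\uparrow)\ge1/C$. As (7) is at most $\eta_t$, we also have $w_t(\uparrow)\le(2B+1)W_t+O(\eta_t)$. Hence $W_t\ge1/C$ for small $\eta_t$.

Now compare a greedy $\sigma$ in (7) with an action whose label differs in one bit. This gives $\sigma_hh(\xi_t)\ge-C\eta_t$ and $\sigma_0\vartheta_t\ge-C\eta_t$.

Finally, put $\theta_t=\log W_t-\sum_{u=t_0}^{t-1}\log(1-\beta_u)$. Its increments lie in $[0,C\alpha_t]$, and (3) gives the lower bound on $\Delta\theta$. It moves only at $\diamond$-probes with a greedy $\sigma\in\Sigma$, and there

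$$\xi_{t+1}=F(\sigma)+e^{-(\theta_{t+1}-\theta_t)}\big(\xi_t-F(\sigma)\big).$$

This is an exact solution of the switched system, and the same calculation applies to $\vartheta$ and $\varphi$. For small $\kappa$, the envelope varies slowly enough for the definition of a run. $\square$

We now fix $\kappa$. The coin test is always tied, so its bit is decided by noise of size about $\sqrt{\alpha_t}$. A tilt of that size controls the bit while changing probabilities by only a bounded amount.

**Lemma 6.** *Fix $N$. There is $p_0>0$ such that, for every late $t$ and every history up to $t$, the following has conditional probability at least $p_0$ under the true law. Within length $C\log t$ after $t$, either (i) $\pi$ is not held at some time, or (ii) on some interval of length $N$, every greedy action in $\Sigma$ has $\sigma_0=+1$. If $M$ halts on $\pi$, then (i) alone has probability at least $p_0$.*

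**Proof of Lemma 6.** Write $\alpha=\alpha_t$. Consider a *trial* of length $\Lambda=\kappa^{-1}\log(1/\sqrt\alpha)$ starting at $t$. All its step sizes lie in $[\alpha/2,\alpha]$. Take $w_t=0$ and $\eta_u=C_3e^{-\kappa(\tau_u-\tau_t)}$, with $C_3$ at least twice the bound on the table.

At length $j$ before the end of the trial, $\eta$ is of order $C_3e^{\kappa j}\sqrt\alpha$. By Doob's inequality, under any tilted law the trial fails to be calm with probability at most

$$C\sum_{j\ge0}C_3^{-2}e^{-2\kappa j}+C\Lambda\alpha.$$

Fix $C_3$ so that this is at most $1/2$ for late $t$.

We tilt only during a final stretch of large constant length $N'$, using $\chi=\pm D\sqrt\alpha$. Choose the constant $D$ so that the error $C\eta$ of Lemma 5 is below $D\sqrt\alpha/10$ on this stretch. Suppose the trial is calm and $\pi$ is held throughout.

For the first claim, always use the plus sign. By (6), $\vartheta\ge D\sqrt\alpha/2$ after one unit of $\theta$. Then $\sigma_0=+1$, which gives (ii) if $N'$ is large.

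For the second claim, we derive a contradiction. If all readings are alarms for two units of $\theta$, then $\varphi\ge3/4$. By (6), $Q(\diamond,*)$ then exceeds a positive constant. This is impossible after the first quarter of the trial, since there $\|V\|_\infty\le\eta=o(1)$.

In particular, $\rho\ge1/4$ at some time in the second quarter, as otherwise the center tests give continual alarms. By Lemma 2, $\rho=1+o(1)$ on the final stretch.

Use the plus sign until the second sign change of $q_1$ in that stretch, and the minus sign afterwards. By (6) and Lemma 2(a), $\vartheta\ge(2/3-o(1))D\sqrt\alpha$ from the intervening tick until the switch. From the next tick on, $\vartheta\le-(1/3-o(1))D\sqrt\alpha$. By Lemma 2(b), one coin is at least $3$ and the following coins are at most $0$. Take $N'$ large compared with the halting time. The orbit errors are $o(1)$, so Lemmas 1(a) and 2(c) give alarms for time $\log9-o(1)>2$. This is the contradiction.

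In each case, the desired event $\mathcal E$ has tilted probability at least $1/2$. Let $Z$ be the likelihood ratio of the tilted law to the true law. Each tilted step multiplies $\mathbb EZ^2$ by at most $1+D^2\alpha/\beta$, and there are $O(N'/\alpha)$ such steps. So $\mathbb EZ^2$ is bounded independently of $t$. By Cauchy–Schwarz, $\Pr(\mathcal E)\ge1/(4\,\mathbb EZ^2)$. $\square$

**Lemma 7.** *If $M$ does not halt on $\pi$, then with positive probability the learner holds $\pi$ at all late times.*

**Proof of Lemma 7.**

*Step 1: loading the table.* Choose a distribution $z$ on $\Sigma$ as follows. The clock bits have means $2/5$ and $-4/5$. Independently, the coin and copy bits all equal one fair sign. The flag and center bits are $-1$. Then $z$ contains no alarms, and its mean target has clock $(1,0)$ and both banks zero.

Consider a controller that draws $A^\diamond$ from $\sum_\sigma z(\sigma)\mu_\sigma$ and each $A^s$ from $\mu_{\pi(s)}$. On the $k-1$ visits to $\diamond$ after a $\diamond$-probe, it plays the other actions once each. Otherwise it acts uniformly. All actions at $\diamond$ then have the same frequency. The mean payments per round are $zP$ at $\diamond$ and $P_s(\pi(s),\cdot)$ at $s$. These vanish at $(\diamond,\uparrow)$ and $(s,\pi(s))$, and are negative elsewhere.

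By Lemma 3, the table converges to $\tilde Q=\tilde r$. This limit has the same signs, and $\tilde Q(\diamond,\cdot)=wP$ for a positive multiple $w$ of $z$. Every finite history of the controller has positive probability for the learner. So for each $\eta_0>0$ and all late $t_0$, the learner has $\|Q_{t_0}-\tilde Q\|_\infty\le\eta_0/2$ with positive probability. Condition on such a history, and put

$$w_{t_0}=w,\qquad\eta_t=\eta_0e^{-\kappa(\tau_t-\tau_{t_0})}+\alpha_t^{1/3}.$$

Since $\omega<1$, this is an envelope for late $t_0$.

*Step 2: two likely events.* First, $[t_0,\infty)$ is $\eta$-calm except with probability $C\sum_{t\ge t_0}\exp(-\alpha_t^{-1/3}/C)$, by Azuma's inequality.

Second, for every $t\ge t_0$, alternative (i) or (ii) of Lemma 6 occurs within length $\log^3t$ after $t$. That interval contains at least $(\log^2t)/C$ disjoint trials, so the exceptional probability is at most $\sum_{t\ge t_0}(1-p_0)^{(\log^2t)/C}$.

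Both sums tend to zero as $t_0\to\infty$. Assume that both events occur.

*Step 3: $\pi$ is never lost.* For small $\eta_0$, the learner holds $\pi$ at $t_0$. For as long as it continues to do so, Lemmas 5 and 2 give an orbit with $Y_0=0$. Take $N$ in Lemma 6 so large that its interval contains two ticks. By Lemma 2(b), an attempt that starts at time $t$ then lasts at most $C\log^3t$ ticks. The left side of (1) is therefore at most

$$C\eta_0\sum_{l\ge0}e^{-l/C}\,2^{l^{1/4}}+C\alpha_t^{1/3}(\log t)^3\,2^{C(\log t)^{3/4}}.$$

This is below $1/8$ for small $\eta_0$ and late $t_0$.

By Lemmas 1(b) and 2(c), there are no alarms, so (6) gives $Q_t(\diamond,*)\le-1/C$. The pairs $(\diamond,\dagger)$ and $(s,j)$ with $j\ne\pi(s)$ start negative and are booked at most $-\delta$ per round. By (4), they too stay below $-1/C$. Meanwhile $V_t\ge-\eta_t$, and one update changes the table by $O(\alpha_t)$. None of these pairs can become greedy at the next step, so $\pi$ is held forever. $\square$

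**Proof of Theorem 1.** By Lemma 4, the learner almost surely settles on $\pi_0$, or on a policy $\pi$ that it holds at all late times. If $\pi\notin\Pi_G$, then $M$ halts on $\pi$. For each $t_1$, Lemma 6 bounds the conditional probability of holding $\pi$ from $t_1$ on by $1-p_0$, at all late times. By Lévy's zero-one law, this event is null. If $\pi\in\Pi_G$, Lemmas 7 and 4 show that the learner settles on $\pi$ with positive probability.

Finally, $\log L$, $\log(1/\delta)$, and the padding $m$ are polynomial in the size of the data. The formulas of Section 2.2 can therefore be evaluated in polynomial time. $\square$

The proof of Lemma 7 also shows that every acceptable policy is stable. From a table near $\tilde Q$ at time $t_0$, it is kept forever with probability tending to one as $t_0\to\infty$.

## 2.5 Teaching Versus Expressing

A standard counting argument shows how much memory Theorem 1 saves, and that the free state is necessary.

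**Proposition 1.** *Fix a communicating CMP with $k\ge2$. For an absolute constant $C$, bundles with at most $k^{n-2}/(Cn^2\log k)$ reward-states*

*(a) express at most $2^{k^{n-1}/2}$ of the $2^{k^{n-1}}-1$ SOAPs on $\mathcal S\setminus\{\diamond\}$, and*

*(b) teach at most $2^{k^{n-1}/2}$ of the $2^{k^n}-1$ SOAPs on $\mathcal S$.*

**Proof of Proposition 1.** With $m\le k^n$ reward-states, there are $m^{mnk}$ choices of $f$. Fix one, and view $r$ as a vector in $\mathbb R^{mnk}$. Policy values are linear in $r$. So an expressed SOAP is determined by its size and the signs of at most $k^{2n}$ linear forms.

For (b), consider the controller that plays $\mu_{\pi(s)}$ at each state $s$. Its reachable recurrent classes in $\mathcal S\times\mathcal S_r$ number at most $m$, since each meets every environment-state. We claim that the learner settles on $\pi$ with positive probability exactly when $\pi$ is the unique optimal policy for the mean reward $\tilde r$ of some such class.

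Indeed, the learner and the controller have the same possible finite histories, and they act identically while $\pi$ is greedy. Both directions then follow from Lemma 3. Unique optimality of $\pi$ amounts to $n(k-1)$ strict inequalities that are linear in $r$. So a taught SOAP is determined by the signs of at most $k^{4n}$ linear forms.

Any $N$ linear forms on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns. In both cases the number of SOAPs is thus $2^{O(mn^2k\log k)}$. $\square$

Some tasks covered by Theorem 1 cannot be expressed with any amount of memory. Let the start-state $\diamond$ lead at random to $s_1$ or $s_2$. At both states, actions $0$ and $1$ stay put, and the other actions return to $\diamond$. Fix the action at $\diamond$, and let $V_{ij}$ be the value of playing $i$ at $s_1$ and $j$ at $s_2$. Every bundle has $V_{00}+V_{11}=V_{01}+V_{10}$, so none expresses the XOR task $\{01,10\}$. The assumption behind Proposition 1 of [1] must therefore be read as excluding this case.

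We last return to the question of when learning in a Split-POMDP succeeds.

**Corollary 1.** *Fix a rational CMP satisfying Assumption 1, a rational $\epsilon$, and $\pi_0\in\mathcal A^{\mathcal T}$. No algorithm decides, given rational rewards on the automaton of Theorem 1, whether the learner almost surely settles on $\pi_0$. If every policy reaches every state, then with one more reward-state this remains true among bundles that express $\{\pi_0\}$.*

**Proof of Corollary 1.** Given a Turing machine, let $M$ loop on $\pi_0$ and run that machine on every other policy. The bundle of Theorem 1 teaches $\{\pi_0\}$ if the machine halts, and teaches $\mathcal A^{\mathcal T}$ otherwise.

For the second claim, add a new reward start-state that pays $1+\max|r|$ for as long as the agent follows $\pi_0$ on $\mathcal T$. At the first deviation, it pays zero and passes to the old start-state. This bundle expresses $\{\pi_0\}$. Exploration leaves the new state almost surely, and Theorem 1 then applies to the current table, state, and shifted schedule. $\square$

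## 2.6 Discussion

What a reward expresses and what it teaches can be far apart. Values treat the agent as a fixed policy, so all memory must reside in the bundle. A learner carries a table that the bundle can write through rewards and read through actions. One unconstrained row of that table is enough to check any task.

The construction is not a practical design. The constant $k_0$ is very large, learning may be very slow, and policies other than $\pi_0$ may have tiny probability from a given start. The rewards are tuned to $\epsilon$. They also encode the program $M$, so a task with no short description still needs many digits. Our step sizes decay with global time, so the results cover neither per-pair step sizes nor the constant step size used in [1]. It remains open which tasks a small bundle can teach in polynomial time, with the acceptable policies appearing in roughly equal proportion.
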